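# One projected gradient step per sample gives order-optimal nominal cost in convex linear MPC

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines how much closed-loop cost is lost when linear model predictive control (MPC) is limited to one projected gradient step per sample. The sampling period $h$ is small, the horizon has a fixed duration, the state and input costs are convex and smooth, and the initial state keeps a fixed distance from the boundary of the feasible region. Neither strong convexity nor regularity of the optimal input is assumed. The main tool is an averaging rule that extracts inputs from an unfinished solver. It reduces the cost of a computation time $\tau$ from order $\tau$ to order $\tau^2$, plus a weighted mean of the solver's optimality gaps. The resulting controller uses one gradient and one exact projection on the feasible set per sample. In the absence of disturbances it satisfies all constraints and loses $O(h)$, with a constant that is independent of the condition number and the dimensions. An exact solver with one sample of latency loses the same order in the worst case.

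Two further rates are shown to be sharp. On stable input-constrained plants, the unmodified real-time proximal gradient method has a worst-case loss of order $h^{2/3}$. If a terminal constraint must be handled by matrix-vector products alone, then $h^{2/3}$ is the best order for loss plus violation that a deterministic controller can guarantee in all dimensions.

*Keywords:* linear model predictive control, real-time iterations, proximal gradient method, closed-loop suboptimality.

## 1. Introduction

Model predictive control (MPC) obtains its inputs from a constrained optimal control problem [1]. On a small processor, the plant moves appreciably before this problem is solved. The controller must then either wait for the solver or act on an unfinished solution, and both choices cost performance.

Suboptimal MPC [2] and real-time iterations [3] take the second option. A particularly simple scheme is the real-time proximal gradient method (PGM) of Van Parys, Verbandt, Swevers and Pipeleers [4]. It performs one projected gradient step, applies the first input and shifts the plan. It is proven in [4] to be asymptotically stable under the usual terminal conditions. Other stability results couple a contractive solver to the plant and ask for sufficiently many iterations or sufficiently fast sampling [5, 6, 7].

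Stability does not measure what the iterations achieve, since a stable plant is also stabilized by the zero input. The case for the real-time PGM rests on an observation. In a simulation in [4], its cost exceeds that of optimal MPC by only 0.80%, at a small fraction of the computation time. No bound on this loss is proven there.

Existing performance results rely on conditioning or regularity. Iteration counts for a prescribed open-loop accuracy are certified in [8]. The closest closed-loop results are those of Karapetyan et al. [9, 10], who bound the additional cost once the number of iterations per sample exceeds a threshold that depends on the solver's contraction factor. Error estimates in terms of the sampling period are available under coercivity [11] or strong metric subregularity [12]. These bounds are not uniform as the input weight tends to zero, where optimal inputs can be bang-bang, singular or non-unique. This regime matters in practice: in the pendulum example of [4], the tracking weight is $10^5$ times the input weight.

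This paper gives bounds that are uniform over convex problems with bounded data and a feasibility margin. With $h$ the sampling period, the results for the undisturbed plant are as follows.

1. Waiting $K$ samples for a solver can cost an amount of order $Kh$. Applying suitable averages of its intermediate plans costs at most $O((Kh)^2)$, plus a weighted mean of their optimality gaps. This holds for any solver and under convex input, state and terminal constraints (Theorem 1).
2. With one gradient and one exact projection per sample, a loss of $O(h)$ is attained from a cold start (Theorem 2). For a fixed end time, no controller with one sample of latency has a better worst-case order, whatever its computing power (Proposition 1).
3. On stable plants with input constraints only, the worst-case loss of the unmodified real-time PGM has exact order $h^{2/3}$ (Theorem 3).
4. If the input matrix is accessed only through matrix-vector products, a terminal constraint raises the best dimension-independent order for deterministic controllers to $h^{2/3}$ (Theorem 4). The inner projection loop of [4] therefore cannot be removed for free.

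Section 2 states the problem and Section 3 derives the averaging rule. Section 4 builds the controller, whose performance is analyzed in Section 5. Section 6 contains the worst-case comparisons and Section 7 concludes.

## 2. Problem description

The plant is written so that the sampling period is visible:

$$x_{k+1}=f(x_k,u_k)=\Phi x_k+hBu_k,\qquad \Phi=I+hA, \tag{1}$$

with $x_k\in\mathbb R^n$ and $u_k\in\mathbb U\subset\mathbb R^m$. A zero-order-hold discretization has this form, with $A$ and $B$ bounded as $h\to0$.

A *plan* $q=\{q(0),\dots,q(N-1)\}\in\mathbb U^N$ generates the states $s(0)=x$ and $s(i+1)=f(s(i),q(i))$. Its cost is

$$V_N(x,q)=h\sum_{i=0}^{N-1}l(s(i),q(i))+V_f(s(N)),\qquad l(x,u)=l_x(x)+l_u(u).$$

The optimal control problem reads

$$V_N^*(x)=\min_{q\in\mathcal Q_N(x)}V_N(x,q), \tag{2}$$

where $\mathcal Q_N(x)$ contains the plans with $s(i)\in\mathbb X$ for $0\le i<N$ and $s(N)\in\mathbb X_f$. The Euclidean norm is denoted by $|\cdot|$.

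**Assumption 1.** *For some $M\ge1$:*

*(i) $\|A\|\le M$, $\|B\|\le M$ and $1/M\le Nh\le M$;*

*(ii) the sets $\mathbb U$, $\mathbb X$ and $\mathbb X_f$ are closed and convex, and $|u|\le M$ on $\mathbb U$;*

*(iii) the functions $l_x$, $l_u$ and $V_f$ are convex, and their gradients are $M$-Lipschitz and have norm at most $M$ at the origin.*

The plant may be unstable and $l_u$ may vanish. A state $x_0$ is called *admissible* if $|x_0|\le M$ and $\mathcal Q_N(x)\ne\emptyset$ whenever $|x-x_0|\le1/M$. The second condition is automatic when only the input is constrained.

Throughout, $C$ and $c$ are positive constants that depend only on $M$ and may change from line to line. "Small $h$" means that $h$ lies below such a constant.

Two modes of operation are considered. With a *fixed end time*, the horizon at sample $k$ is $N-k$ and the loss of a controller is

$$\mathcal L=V_N(x_0,\{u_0,\dots,u_{N-1}\})-V_N^*(x_0).$$

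With a *receding horizon*, the standard terminal conditions are added.

**Assumption 2.** *The functions $l_x$, $l_u$ and $V_f$ are nonnegative and $\mathbb X_f\subseteq\mathbb X$. For each $x\in\mathbb X_f$ there is a $\kappa_f(x)\in\mathbb U$ such that $f(x,\kappa_f(x))\in\mathbb X_f$ and*

$$V_f(f(x,\kappa_f(x)))+h\,l(x,\kappa_f(x))\le V_f(x). \tag{3}$$

Under Assumption 2, $V_N^*$ is nonincreasing in $N$ and the closed-loop cost of optimal MPC is at most $V_N^*(x_0)$ [1]. The loss is measured against this guarantee:

$$\mathcal L_\infty=h\sum_{k=0}^\infty l(x_k,u_k)-V_N^*(x_0).$$

## 3. Acting on an unfinished solution

This section shows how to control the plant while a solver is still working on (2). A gap is first assigned to every plan, feasible or not. A property of the minimum principle is then derived, which leads to the averaging rule.

### 3.1. The gap of a plan

For a number of samples $n_0<N$, let $\Psi=V^*_{N-n_0}$ and define

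$$\delta(q)=h\sum_{i<n_0}l(s(i),q(i))+\Psi(s(n_0))-V_N^*(x_0),\qquad s(0)=x_0 .$$

This is the loss caused by following $q$ for $n_0$ samples and continuing optimally.

**Lemma 1.** *Under Assumption 1 there is a $t_0>0$, depending only on $M$, such that the following holds for $h\le t_0$, $n_0=\lfloor t_0/h\rfloor$ and admissible $x_0$. One has $n_0\le N/2$. All states reachable within $n_0$ samples lie in the interior of a ball contained in $\mathbb X$, on which $\Psi$ is convex and $C$-Lipschitz. Every $q\in\mathbb U^N$ satisfies $0\le\delta(q)\le C$, and*

$$\delta(q)\le V_N(x_0,q)-V_N^*(x_0)\qquad\text{if } q\in\mathcal Q_N(x_0), \tag{4}$$

$$\delta(q)\le V_N(x_0,q)-V_N^*(x_0)+C\operatorname{dist}(s(N),\mathbb X_f)\qquad\text{if }\mathbb X=\mathbb R^n. \tag{5}$$

*Proof.* Let $r=1/(4M)$ and let $\mathbb B_\rho$ be the closed ball of radius $\rho$ around $x_0$. For $h\le1/(2M)$ and $i\le2N$ one has $\|\Phi^{\pm i}\|\le C$. Over such a horizon, trajectories that start in $\mathbb B_{4r}$ with inputs in $\mathbb U$ are bounded by $C$ and move at most $C_1h$ per sample, where $C_1$ depends only on $M$. The costs of two such trajectories of equal length differ by at most $C$.

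Take $t_0=\min\{r/C_1,1/(2M)\}$. Then $n_0\le N/2$, and these trajectories move at most $r$ in $n_0$ samples. Admissibility gives $\mathbb B_{4r}\subseteq\mathbb X$.

The function $\Psi$ is convex and its domain is closed. Each point of $\mathbb B_{4r}$ lies within $r$ of this domain, as is seen by following a feasible plan for $n_0$ samples. A comparison of support functions shows that the domain contains $\mathbb B_{3r}$. Since $\Psi$ varies by at most $C$ on $\mathbb B_{3r}$, it is $C$-Lipschitz on $\mathbb B_{2r}$. The bounds $0\le\delta\le C$ and (4) now follow from the principle of optimality.

For (5), let $e$ be the shortest vector with $s(N)+e\in\mathbb X_f$. The tail of $q$ is feasible from $s(n_0)+\Phi^{-(N-n_0)}e$. If this displacement has norm at most $r$, it changes both $\Psi$ and the cost of the tail by at most $C|e|$, which gives (5). Otherwise $|e|\ge c$, and (5) holds because all cost differences are bounded by $C$. $\square$

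### 3.2. Violation of the minimum principle

For vectors $\lambda_0,\dots,\lambda_{n_0-1}\in\mathbb R^m$, define the nonnegative convex functions

$$\varphi_i(u)=l_u(u)+\lambda_i^Tu-\min_{v\in\mathbb U}\big(l_u(v)+\lambda_i^Tv\big),\qquad u\in\mathbb U. \tag{6}$$

When $\lambda$ stems from a costate, $\varphi_i(u)$ measures how strongly $u$ violates the minimum principle at sample $i$. An input that is good at sample $i$ can have a violation of order $ih$ at sample $0$. The next lemma shows that this cannot happen on many time scales at once. A related property underlies Veliov's second-order approximation of linear differential inclusions [13].

**Lemma 2.** *Suppose that $|\lambda_{i+1}-\lambda_i|\le Ch$ and $|\lambda_{i+1}-2\lambda_i+\lambda_{i-1}|\le Ch^2$. Then there are numbers $d_i\ge0$, for $0\le 2i<n_0$, such that $d_0=0$ and*

$$\varphi_0(u)\le2\varphi_i(u)+d_i\quad\forall u\in\mathbb U,\qquad\qquad\sum_{i\ge1}\frac{d_i}{i^2}\le Ch. \tag{7}$$

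*Proof.* For a sufficiently large constant $C_2$, the sequence

$$\chi_i^u=C_2(ih)^2-\lambda_i^Tu-l_u(u)$$

is convex in $i$ for every $u\in\mathbb U$. Hence $\chi_i=\max_{u\in\mathbb U}\chi_i^u$ is convex as well, and its increments are at most $Ch$ in absolute value. Put $d_i=\chi_0-2\chi_i+\chi_{2i}\ge0$. Since $\varphi_i(u)=\chi_i-\chi_i^u$, convexity of $\chi^u$ gives

$$\varphi_0(u)-2\varphi_i(u)+\varphi_{2i}(u)\le d_i .$$

The first claim follows from $\varphi_{2i}\ge0$.

The slopes $\sigma_i=(\chi_i-\chi_0)/i$ are nondecreasing and bounded by $Ch$ in absolute value, and $d_i=2i(\sigma_{2i}-\sigma_i)$. Therefore

$$\sum_{i\ge1}\frac{d_i}{i^2}\le2\sum_{j=1}^{n_0-2}(\sigma_{j+1}-\sigma_j)\sum_{j/2<i\le j}\frac1i\le Ch,$$

because the inner sum is at most one. $\square$

### 3.3. The averaging rule

Suppose that a plan $q^k$ for the initial state $x_0$ is available at sample $k$, for $0\le k<K$. Instead of applying its entry for sample $k$, the controller applies an average of its leading entries:

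$$u_k=\frac1{m_k}\sum_{i<m_k}q^k(i),\qquad m_k=\min\Big\{N,\Big\lceil\frac{K(K+1)}{k+1}\Big\rceil\Big\}. \tag{8}$$

The window is long while the plans are poor, and it shrinks as they improve.

**Theorem 1.** *Let Assumption 1 hold, let $x_0$ be admissible and let $K\ge1$ satisfy $Kh\le t_0$. For arbitrary plans $q^0,\dots,q^{K-1}\in\mathbb U^N$, the inputs (8) lie in $\mathbb U$, keep $x_0,\dots,x_K$ in $\mathbb X$ and leave $\mathcal Q_{N-K}(x_K)$ nonempty. The loss*

$$\Lambda=h\sum_{k<K}l(x_k,u_k)+V^*_{N-K}(x_K)-V_N^*(x_0)$$

*satisfies*

$$\Lambda\le\sum_{k<K}\omega_k\,\delta(q^k)+C(Kh)^2,\qquad \omega_k=\frac{2(k+1)}{K(K+1)}, \tag{9}$$

*where the weights $\omega_k$ sum to one.*

*Proof.* The feasibility claims follow from convexity of $\mathbb U$ and from Lemma 1, as $K\le n_0$.

First a costate is constructed. Let $\bar q$ minimize $\delta$ among the plans that start with $u_0,\dots,u_{K-1}$, and let $\bar s$ be its state trajectory. Then $\delta(\bar q)=\Lambda$. Given $p_{n_0}\in\partial\Psi(\bar s(n_0))$, set

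$$p_i=p_{i+1}+h\big(A^Tp_{i+1}+\nabla l_x(\bar s(i))\big),\qquad\lambda_i=B^Tp_{i+1},$$

and define $\varphi_i$ by (6). As $\Psi$ is convex and finite near $\bar s(n_0)$, the optimality conditions for $\bar q$ allow $p_{n_0}$ to be chosen such that $\varphi_i(\bar q(i))=0$ for $K\le i<n_0$.

Lemma 1 gives $|p_{n_0}|\le C$. The recursion and the Lipschitz continuity of $\nabla l_x$ then bound $\lambda_i$ by $C$, its first differences by $Ch$ and its second differences by $Ch^2$. Thus Lemma 2 applies, and on $\mathbb U$

$$\varphi_0\le C,\qquad|\varphi_k-\varphi_0|\le Ckh. \tag{10}$$

Let $S=h\sum_{k<K}\varphi_k(u_k)$. The subgradient inequalities for $l_x$ and $\Psi$ along $\bar s$ give

$$\delta(q)\ge\delta(\bar q)+h\sum_{i<n_0}\big(\varphi_i(q(i))-\varphi_i(\bar q(i))\big).$$

Every plan therefore satisfies

$$0\le h\sum_{i<n_0}\varphi_i(q(i))\le\delta(q)+S-\Lambda. \tag{11}$$

Next the averaged inputs are examined. Write $W=K(K+1)$. If $m_k\le n_0/2$, then

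$$\begin{aligned}
h\varphi_0(u_k)&\le\frac h{m_k}\sum_{i<m_k}\varphi_0(q^k(i))\\
&\le\frac{2h}{m_k}\sum_{i<m_k}\varphi_i(q^k(i))+\frac h{m_k}\sum_{i<m_k}d_i\\
&\le\omega_k\big(\delta(q^k)+S-\Lambda\big)+\frac h{m_k}\sum_{i<m_k}d_i .
\end{aligned}$$

The first inequality is Jensen's, the second is (7), and the third uses (11) and $2/m_k\le\omega_k$.

For $i\ge1$, at most $W/i$ indices $k$ have $m_k>i$, and each of them has $1/m_k<1/i$. Summed over $k$, the terms containing $d_i$ thus contribute at most

$$hW\sum_{i\ge1}\frac{d_i}{i^2}\le CWh^2 .$$

If instead $m_k>n_0/2$, then $k+1<4W/n_0\le CWh$. By (10), these indices contribute at most $CWh^2$ to $h\sum_k\varphi_0(u_k)$.

Finally, the second bound in (10) gives $S\le h\sum_k\varphi_0(u_k)+C(Kh)^2$. The quantities $\delta(q^k)+S-\Lambda$ are nonnegative by (11) and the weights sum to one, so

$$S\le\sum_{k<K}\omega_k\delta(q^k)+S-\Lambda+C(Kh)^2 .$$

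The term $S$ cancels and (9) remains. $\square$

The costate in this proof belongs to the inputs that were actually applied, and it is never compared with the costate of (2). For this reason the value function need not be differentiable and the multipliers need not be unique.

## 4. Averaged real-time proximal gradient MPC

### 4.1. Accelerated iterations

Plans are measured in the norm $\|q\|^2=h\sum_i|q(i)|^2$, and gradients are taken in the corresponding inner product. Compared with the Euclidean convention, this only rescales the step size.

By Assumption 1, an $L\in[1,C]$ can be fixed such that $\nabla_qV_{N'}(x,\cdot)$ is $L$-Lipschitz for all $x$ and all $N'\le2N$. For one such problem, abbreviate the cost by $V$ and the feasible set by $\mathcal Q\neq\emptyset$. The PGM step

$$T(y)=\operatorname{proj}_{\mathcal Q}\big(y-L^{-1}\nabla V(y)\big)$$

satisfies the inequality [14, Lemma 2.3]

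$$V(T(y))+\frac L2\|T(y)-z\|^2\le V(z)+\frac L2\|y-z\|^2\qquad\forall y,\ \forall z\in\mathcal Q. \tag{12}$$

In particular, it does not increase the cost of a feasible plan.

Starting from any $y^1=q^0\in\mathbb U^{N'}$, the following variant of Nesterov's accelerated method is used:

$$q^k=T(y^k),\qquad y^{k+1}=q^k+\frac{k-1}{k+4}(q^k-q^{k-1}). \tag{13}$$

The usual rate $O(1/k^2)$ would leave a logarithm in (9). It is removed by the next estimate, which is due to Chambolle and Dossal [15]. A proof is included for completeness.

**Lemma 3.** *The gaps $\delta_k=V(q^k)-\min_{\mathcal Q}V$ of (13) satisfy, for every $j\ge1$,*

$$(j+3)^2\delta_j+\sum_{k=1}^{j-1}(2k+9)\delta_k\le CL .$$

*Proof.* Let $q^*$ be a minimizer. Put $t_k=(k+3)/4$, $\zeta^0=q^0$ and $\zeta^k=q^{k-1}+t_k(q^k-q^{k-1})$, so that $y^k=q^{k-1}+(\zeta^{k-1}-q^{k-1})/t_k$. Apply (12) with $z=q^{k-1}+(q^*-q^{k-1})/t_k$. Convexity of $V$ gives

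$$t_k^2\delta_k+\frac L2\|\zeta^k-q^*\|^2\le(t_k^2-t_k)\delta_{k-1}+\frac L2\|\zeta^{k-1}-q^*\|^2 .$$

For $k=1$ one has $z=q^*$ and the term with $\delta_0$ is absent, so $q^0$ need not be feasible. Sum over $k\le j$, and use $t_k^2-t_{k+1}^2+t_{k+1}=(2k+9)/16$ and $\|q^0-q^*\|^2\le C$. $\square$

### 4.2. Real-time algorithm

Algorithm 1 places a start-up phase of $K$ samples in front of the real-time PGM. The first half of this phase determines the inputs for the whole phase. The second half prepares a plan for the predicted state $x_K$, as in advanced-step MPC [16]. Let $N'=N-K$ for a fixed end time and $N'=N$ for a receding horizon.

---

**Algorithm 1** Averaged real-time PGM

**Require:** an even $K$, the state $x_0$ and the input $u_0\in\mathbb U$ that is already being applied

1. Set $q^0=\{u_0,\dots,u_0\}$.
2. **For** $k=0,\dots,K/2-1$: apply the input (8), and compute the iterate $q^{k+1}$ of (13) for horizon $N$ and state $x_0$.
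3. Set $q^k=q^{K/2}$ for $K/2<k<K$, compute the remaining inputs (8) and predict $x_K$.
4. Restart (13), from any plan, for horizon $N'$ and state $x_K$.
5. **For** $k=K/2,\dots,K-1$: apply $u_k$ and perform one iteration.
6. **From** sample $K$ **on**, starting from the last iterate: perform one PGM step at the current state, apply the first entry and remove it from the plan. With a receding horizon, append $\kappa_f$ of the predicted terminal state.

---

Each sample requires one gradient and one projection. For box input constraints without state or terminal constraints, the projection is a saturation. For the terminal constraint that [4] uses on unstable and marginally stable plants, it is the projection computed there by Broyden iterations. It is assumed to be exact in what follows.

## 5. Closed-loop performance

**Theorem 2.** *Let Assumption 1 hold, let $h$ be small and take $K=2\lceil\sqrt N\rceil$. For every admissible $x_0$ and every $u_0\in\mathbb U$, Algorithm 1 applied to the undisturbed plant (1) has the following properties.*

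*(i) With a fixed end time, it is well defined, satisfies the input, state and terminal constraints, and achieves $0\le\mathcal L\le Ch$.*

*(ii) With a receding horizon and under Assumption 2, it is well defined, satisfies the input and state constraints at all times, and achieves*

$$h\sum_{k<j}l(x_k,u_k)+V_N^*(x_j)\le V_N^*(x_0)+Ch\qquad\forall j\ge0. \tag{14}$$

*In particular $\mathcal L_\infty\le Ch$, and $x_k\to0$ if $l_x$ is a positive definite quadratic form.*

*Proof.* The choice of $K$ gives $K^{-2}\le Ch$ and $(Kh)^2\le Ch$. Hence $Kh\le t_0$ for small $h$, and Theorem 1 applies.

By Lemma 1, $\delta(q^0)\le C$ and $\delta(q^k)\le\delta_k$ for $1\le k\le K/2$. It follows that

$$\sum_{k<K}(k+1)\delta(q^k)\le C+\sum_{k=1}^{K/2-1}(k+1)\delta_k+\frac{K^2}2\delta_{K/2}\le CL,$$

where the last inequality is Lemma 3. Theorem 1 now yields

$$\Lambda\le\frac{CL}{K^2}+C(Kh)^2\le Ch. \tag{15}$$

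In both modes $V^*_{N'}(x_K)\le V^*_{N-K}(x_K)<\infty$. Lemma 3 therefore also applies to the second run. It delivers a plan $q\in\mathcal Q_{N'}(x_K)$ with

$$V_{N'}(x_K,q)\le V^*_{N-K}(x_K)+\frac{CL}{K^2}. \tag{16}$$

Consider the cost incurred so far plus the cost of the current plan. At sample $K$, this sum is at most $V_N^*(x_0)+Ch$ by (15) and (16). Line 6 preserves feasibility and does not increase the sum. For the gradient step this follows from (12), and for the appended input it follows from Assumption 2. This proves (i), and (14) for $j\ge K$.

For $j<K$, inequality (14) follows from (15) and

$$V_N^*(x_j)\le V^*_{N-j}(x_j)\le h\sum_{j\le k<K}l(x_k,u_k)+V^*_{N-K}(x_K).$$

The final claims hold because the costs are nonnegative. $\square$

Theorem 2 describes the response to one sudden change of the state. Repeated disturbances are handled by restarting the algorithm. Let $x_{k+1}=f(x_k,u_k)+w_k$ and define

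$$\Delta_k=h\,l(x_k,u_k)+V_N^*(f(x_k,u_k))-V_N^*(x_k).$$

Optimal MPC satisfies the Lyapunov inequality $\Delta_k\le0$, on which its performance and robustness estimates are based.

**Corollary 1.** *Consider the setting of Theorem 2(ii) with disturbances.*

*(i) Restart the algorithm after every nonzero disturbance, and suppose that each restart state is admissible. Then*

$$\sum_{k<j}\Delta_k\le Ch\big(1+\#\{k<j:w_k\ne0\}\big).$$

*(ii) Suppose that $\mathbb X=\mathbb X_f=\mathbb R^n$, and that $\|\Phi^k\|\le M$ and $|x_k|\le M$ for all $k$. Run the algorithm on an undisturbed copy $\hat x$ of the plant. Restart it, with $\hat x=x$, as soon as the sum of $|x_k-\hat x_k|$ since the last restart exceeds one. Then*

$$\sum_{k<j}\Delta_k\le Ch\Big(1+\Big(j\sum_{k<j}|w_k|\Big)^{1/2}\Big).$$

*Proof.* In case (i), the sum telescopes between two restarts and is at most $Ch$ by (14).

In case (ii), $V_N^*$ is convex and is a minimum of functions of $x$ with $C$-Lipschitz gradients. It therefore has a $C$-Lipschitz gradient itself. For a fixed input, the gradient of $\Delta_k$ with respect to the state is

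$$h\nabla l_x(x)+\Phi^T\nabla V_N^*(f(x,u))-\nabla V_N^*(x),$$

which has norm at most $Ch$ for $|x|\le M+1$. Replacing $x_k$ by $\hat x_k$ thus changes the sum over one run by at most $Ch$. By (14), each run contributes at most $Ch$.

A completed run of $\nu$ samples with total disturbance $\bar w=\sum|w_k|$ satisfies $M\nu\bar w>1$. By the Cauchy–Schwarz inequality, there are at most $(Mj\sum_{k<j}|w_k|)^{1/2}$ completed runs. $\square$

For a persistent disturbance with $|w_k|\le h$, the bound in (ii) is $O(\sqrt h)$ per unit of time. This rate is not claimed to be optimal.

**Remark 1.** Any solver can replace (13). If it produces feasible plans with gaps $O(k^{-\alpha})$, where $0<\alpha<2$, the same proof gives a loss of $O(K^{-\alpha}+(Kh)^2)$. The best $K$ yields $O(h^{2\alpha/(2+\alpha)})$.

**Remark 2.** The constants contain no lower bound on the Hessian and no information on active sets or switching times. They do depend on the feasibility margin, and they may grow exponentially with $\|A\|Nh$.

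## 6. Worst-case comparisons

Algorithm 1 is now compared with an exact solver that has latency, with the unmodified real-time PGM, and with controllers that avoid the projection on a terminal constraint. All examples satisfy Assumption 1, with an admissible initial state, for an absolute constant $M$.

### 6.1. Solvers with latency

**Proposition 1.** *Take $A=0$, $B=1$, $\mathbb U=[-1,1]$, $\mathbb X=\mathbb X_f=\mathbb R$, $l=x^2/2$, $V_f=0$ and $Nh=1$. If the first $K\le N$ inputs of a controller do not depend on $x_0$, then $\mathcal L\ge Kh(1-Kh)$ for $x_0=2$ or for $x_0=-2$.*

*Proof.* By symmetry, assume that $\sum_{k<K}u_k\ge0$ and take $x_0=2$. The optimal states are $2-ih\ge1$. The actual states are at least as large, and they are larger by at least $Kh$ for $i\ge K$. Hence $\mathcal L\ge h(N-K)Kh$. $\square$

Waiting for a solver thus costs order $Kh$, against the term $(Kh)^2$ in (9). For $K=1$, the proposition covers every controller whose first input was committed before $x_0$ became known. Algorithm 1 belongs to this class, so the order in Theorem 2(i) is optimal.

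### 6.2. The unmodified real-time PGM

The scheme of [4] is line 6 of Algorithm 1, used from sample $0$ on with a step size $\gamma$. For stable plants, [4] takes $\mathbb X=\mathbb X_f=\mathbb R^n$, $\kappa_f=0$ and a terminal cost for which (3) holds with equality. This setting is adopted here, with a receding horizon.

**Theorem 3.** *(i) In this setting, under Assumptions 1 and 2, the real-time PGM with $\gamma=1/L$ satisfies $\mathcal L_\infty\le Ch^{2/3}$ for small $h$, all $|x_0|\le M$ and every initial plan.*

*(ii) For every small $h=1/N$ there is an instance with three states, two inputs, box constraints and positive definite quadratic costs on which the real-time PGM, started from the zero plan, has $\mathcal L_\infty\ge ch^{2/3}$. This holds for every $\gamma\in(0,2/L_N)$, where $L_N$ is the largest eigenvalue of the Hessian of $V_N(x,\cdot)$.*

*Proof of (i).* Let $K=\lceil h^{-2/3}\rceil\le N$ and $J=V_{N+K}(x_0,\cdot)$. Let $v^j\in\mathbb U^{N+K}$ consist of the inputs applied before sample $j$, the plan at the start of that sample, and zeros. By equality in (3), $v^{j+1}$ arises from $v^j$ through a PGM step for $J$ on the entries $j,\dots,j+N-1$.

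Let $v^*$ be an optimal plan for (2) followed by zeros. Split $J(v)=J_x(v)+h\sum_il_u(v(i))$, and put

$$\lambda_i=\nabla J_x(v^*)(i),\qquad\varepsilon_j=\max_i|\nabla J_x(v^j)(i)-\lambda_i|.$$

First the gradient errors $\varepsilon_j$ are bounded. For $j<K$, define

$$J_j(v)=J_x(v)+h\sum_{j\le i<N}l_u(v(i)),\qquad G_j=\nabla J_j(v^j)-\nabla J_j(v^*),\qquad\Xi_j=\langle G_j,v^j-v^*\rangle.$$

Co-coercivity of $\nabla J_j$ gives $\|G_j\|^2\le L\Xi_j$. By the costate recursion and the Cauchy–Schwarz inequality, $\varepsilon_j^2$ is at most $C$ times

$$h\sum_i|\nabla l_x(s^j(i))-\nabla l_x(s^*(i))|^2+|\nabla V_f(s^j(N+K))-\nabla V_f(s^*(N+K))|^2,$$

where $s^j$ and $s^*$ are the trajectories of $v^j$ and $v^*$. Co-coercivity of $\nabla l_x$ and $\nabla V_f$ then gives $\varepsilon_j^2\le C\Xi_j$.

The entries $i<N$ of $v^*$ are fixed by the PGM step. The quantity $R_j=h\sum_{j\le i<N}|v^j(i)-v^*(i)|^2$ therefore satisfies

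$$\begin{aligned}R_{j+1}&\le R_j-2\gamma\Xi_j+CKh\,\varepsilon_j+\gamma^2\|G_j\|^2\\&\le R_j-c\,\varepsilon_j^2+C(Kh)^2 .\end{aligned}$$

The first inequality is nonexpansiveness of the projection. Its third term accounts for the at most $2K$ entries that occur in $\Xi_j$ but not in $R_j$. The second inequality uses $\gamma=1/L$ and Young's inequality. Summation gives

$$\sum_{j<K}\varepsilon_j^2\le C(1+K^3h^2)\le C. \tag{17}$$

Next the applied inputs are examined. Define $\varphi_k$ by (6), so that $\varphi_k(v^*(k))=0$ for $k<N$. At each sample $j\le k<K$, entry $k$ takes a projected gradient step $u\mapsto u^+$ for $\varphi_k$, with a gradient error of norm at most $\varepsilon_j$. Apply (12) to $\varphi_k$ plus this linear error, with $z=u$ and with $z=v^*(k)$. This gives

$$\varphi_k(u^+)\le\varphi_k(u)+C\varepsilon_j^2,\qquad\varphi_k(u^+)\le\frac L2\big(|u-v^*(k)|^2-|u^+-v^*(k)|^2\big)+C\varepsilon_j .$$

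Let $\mu=\lceil\sqrt K\rceil$ and $k\ge\mu$. Average the second inequality over the last $\mu$ steps, and use the first to pass to the last iterate:

$$\varphi_k(u_k)\le\frac C\mu+C\sum_{k-\mu<j\le k}\Big(\frac{\varepsilon_j}\mu+\varepsilon_j^2\Big).$$

For $k<\mu$, use $\varphi_k\le C$. Together with (17), these bounds yield $\sum_{k<K}\varphi_k(u_k)\le C\sqrt K$.

Finally, let $z$ be $v^*$ with its first $K$ entries replaced by $u_0,\dots,u_{K-1}$. At each sample $j<K$, it agrees with $v^j$ on the entries that are not updated. Hence

$$\begin{aligned}h\sum_{k\ge0}l(x_k,u_k)\le J(v^K)&\le J(z)+\frac CK\\&\le V_N^*(x_0)+h\sum_{k<K}\varphi_k(u_k)+C(Kh)^2+\frac CK .\end{aligned}$$

The first inequality is monotonicity of the scheme. The second follows by summing (12) and using monotonicity again. The third is a first-order expansion of $J_x$, as the trajectories of $z$ and $v^*$ differ by at most $CKh$. All three error terms are $O(h^{2/3})$. $\square$

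*Proof of (ii).* The example contains a weak actuator whose input converges slowly, which meanwhile makes a strong actuator look useful. Let $\epsilon=h^{1/3}$, $\theta=1-h$, $\vartheta=1-2h$ and

$$A=\begin{bmatrix}-1&0&0\\0&-1&0\\0&0&-2\end{bmatrix},\quad B=\begin{bmatrix}1&\epsilon\\1&0\\1&0\end{bmatrix},\quad\mathbb U=[0,1]^2,\quad l=\tfrac12|x|^2+\tfrac h2|u|^2 .$$

Write the input at sample $i$ as $(a_i,b_i)$ and the first state component as $y_i$. The gradient of the infinite-horizon state cost has the entries

$$\alpha_i=\alpha_i^0+h\sum_j(H_{ij}a_j+\epsilon E_{ij}b_j),\qquad\beta_i=\epsilon h\sum_{j>i}\theta^{j-i-1}y_j,$$

where

$$E_{ij}=\frac{\theta^{|i-j|}}{2-h},\qquad H_{ij}=2E_{ij}+\frac{\vartheta^{|i-j|}}{4-4h}\in[0,2],\qquad h\sum_jE_{ij}\le1 .$$

The term $\alpha_i^0$ is a combination of $\theta^i$ and $\vartheta^i$ determined by $x_0$. Take $y_0=\epsilon(1-\theta^{-N})\in[-3\epsilon,0]$. Choose the other two components of $x_0$, which are bounded uniformly for small $h$, such that

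$$\alpha_i^0=40(\theta^i-\vartheta^i)-\epsilon\eta\,\theta^i,\qquad\eta=h\sum_{j<N}E_{0j}\in[0.31,0.5].$$

Consider the plan $a_i^*=0$, $b_i^*=1$ for $i<N$, followed by zeros. It gives $y_j^*=\epsilon(1-\theta^{j-N})$ for $j\le N$ and $y_j^*=0$ afterwards. Thus $\beta_i^*\le0$, with equality for $i\ge N$, and $\beta_i^*\le-c\epsilon^2$ for $ih\le1/2$. Since $E_{ij}\ge\theta^iE_{0j}$, one also has $\alpha_i^*\ge40(\theta^i-\vartheta^i)\ge0$. The input cost of this plan is $h/2$. By convexity, the applied inputs satisfy

$$\mathcal L_\infty\ge h\sum_i\alpha_i^*a_i+h\sum_{i<N}|\beta_i^*|(1-b_i)-\frac h2, \tag{18}$$

and every term in the two sums is nonnegative.

Now the iterations are followed. Testing the Hessian with $a\equiv1$ and $b\equiv0$ gives $L_N\ge1/4$, so $\gamma<8$.

All inputs are nonnegative, and hence $\alpha_i\ge\alpha_i^0$. Because $1-(\vartheta/\theta)^i\ge\frac12\min\{ih,1\}$, one has $\alpha_i^0\ge0$ for $ih\ge\epsilon/40$. These entries $a_i$ remain zero, so every iterate has $h\sum_ia_i\le\epsilon/20$. Likewise $y_j\ge\theta^jy_0$ gives $\beta_i\ge-\frac32\epsilon^2$, so every $b_i$ is at most $\frac32\gamma k\epsilon^2$ after $k$ steps.

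Let $k_1=\lfloor10^{-3}\epsilon^{-2}\rfloor$. At the samples $k\le i\le k_1$, the gradient of the full cost with respect to $a_i$ is at most

$$(0.04-0.3+0.1+0.012)\,\epsilon+h\le-\epsilon/10 .$$

The applied inputs therefore satisfy $a_i\ge\min\{1,\gamma\epsilon i/10\}$ for $i\le k_1$.

If $\gamma\ge10^5\epsilon$, then $a_i=1$ for $k_1/2\le i\le k_1$. In this range $\alpha_i^*\ge20ih$, so the first sum in (18) is at least $c(k_1h)^2\ge c\epsilon^2$.

If $\gamma<10^5\epsilon$, then $b_i\le1/2$ whenever $(i+1)h\le3\cdot10^{-6}$, so the second sum is at least $c\epsilon^2$. As $h=\epsilon^3$, the claim follows in both cases. $\square$

The plant and the input weight in this example depend on $h$, while all bounds in Assumption 1 stay fixed. On the same instances, Algorithm 1 loses $O(h)$.

### 6.3. Terminal constraints without projection

The projection on $\mathcal Q_N(x)$ requires an inner loop when a terminal constraint is present. To study controllers without such a loop, call a controller *matrix-free* if it knows all data except $B$ and accesses $B$ only as follows. At each sample it may submit two successive batches of at most $N$ vectors, to be multiplied by $B$ or $B^T$. This suffices for one gradient. The controller measures the state and applies inputs in $\mathbb U$, and its other computations are unrestricted.

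**Theorem 4.** *Let $\mathbb X=\mathbb R^n$ and let the end time be fixed.*

*(i) Under Assumption 1 and for small $h$, there is a deterministic matrix-free controller with $\mathcal L\le Ch^{2/3}$ and $\operatorname{dist}(x_N,\mathbb X_f)\le Ch^{2/3}$ for every admissible $x_0$.*

*(ii) Let $h^{-1/3}$ be an even integer. For every deterministic matrix-free controller there is an instance, of dimension polynomial in $1/h$, on which*

$$\mathcal L+2\operatorname{dist}(x_N,\mathbb X_f)\ge\tfrac3{16}h^{2/3}.$$

*Proof of (i).* Take $K=2\lceil h^{-2/3}\rceil$. As in accelerated penalty methods [17], replace the terminal constraint by the cost $\frac K2\operatorname{dist}(s(N),\mathbb X_f)^2$. Run Algorithm 1 on this problem, with a Lipschitz constant $L\le CK$ computed from $M$ and $K$. Only projections on $\mathbb U$ and $\mathbb X_f$ are needed, and the products that predict $x_K$ fit in the same batch as the shortened plan.

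The penalized optimum is at most $V_N^*(x_0)$. Combining (5) with $Ce\le\frac K2e^2+\frac{C^2}{2K}$ gives $\delta(q^k)\le\delta_k+C/K$, where $\delta_k$ is the gap in the penalized problem. Apply Theorem 1 to the original problem and Lemma 3 to the penalized one. The proof of Theorem 2 then yields, with $e=\operatorname{dist}(x_N,\mathbb X_f)$,

$$\mathcal L+\frac K2e^2\le\frac CK+C(Kh)^2\le\frac CK .$$

Inequality (5), applied to the closed-loop inputs, gives $\mathcal L\ge-Ce$. Hence $e\le C/K$, and both claims follow. $\square$

*Proof of (ii).* The proof uses a chain matrix with an adaptively chosen basis, a technique from [18, 19]. Here the chain hides the sign of an input that is needed immediately.

Let $\epsilon=h^{1/3}$, $N=1/h$ and $D=\epsilon^{-2}$, so that $\epsilon=Dh$ and $D$ is a multiple of four. The state is $(r,g)\in\mathbb R^\nu\times\mathbb R$, with $\nu=(N+2)D$. The input is $(a^+,a^-,y,\xi,\xi_0)$, with $y,\xi\in\mathbb R^\nu$, and is constrained by

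$$a^\pm\in[0,1],\qquad|y|\le1,\qquad|\xi|\le\xi_0\le1 .$$

Take orthonormal families $e_0,\dots,e_D$ and $e'_1,\dots,e'_D$ in $\mathbb R^\nu$. Writing $y_j$ for the component of $y$ along $e'_j$, set

$$\Gamma y=-\epsilon y_1e_0+\sum_{j=1}^{D-1}(y_j-\varsigma_jy_{j+1})e_j+y_De_D .$$

All $\varsigma_j$ equal one, except for $\varsigma_{D/2}=\varsigma\in\{-1,1\}$. The remaining data are

$$A=0,\qquad Bu=\big(\epsilon(a^+-a^-)e_0+\Gamma y+\xi,\ a^++a^-\big),\qquad x_0=(-\epsilon e_D,0),$$

$$l=a^++a^-+2\xi_0-g,\qquad V_f=0,\qquad\mathbb X_f=\{r=0\}.$$

The input $\xi$ makes $x_0$ admissible. The cost of a plan equals

$$h^2\sum_i(i+1)(a_i^++a_i^-)+2h\sum_i\xi_{0,i}.$$

A feasible plan is obtained as follows. Take $\xi=0$ and $\xi_0=0$. Keep $y$ constant, with $y_j=\varsigma\epsilon$ for $j\le D/2$ and $y_j=\epsilon$ for $j>D/2$. Set the input $a^+$ or $a^-$ with sign $\varsigma$ to one during the first $D$ samples, and set all other $a_i^\pm$ to zero. This gives

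$$V_N^*(x_0)\le h^2\sum_{i<D}(i+1)=\epsilon^2+h^2\sum_{i<D}(i+1-D). \tag{19}$$

For an arbitrary plan, let $\bar y$ be the time average of $y$, and put

$$z=h^2D\sum_i(a_i^+-a_i^-),\qquad\rho=-\epsilon e_D+ze_0+\Gamma\bar y .$$

Then $|\rho|\le\operatorname{dist}(x_N,\mathbb X_f)+h\sum_i\xi_{0,i}$. The components of $\rho$ along the $e_j$ satisfy

$$z-\varsigma\epsilon^2=\rho_0+\epsilon\sum_{1\le j\le D/2}\rho_j+\varsigma\epsilon\sum_{j>D/2}\rho_j ,$$

so that $\epsilon^2-\varsigma z\le\sqrt2\,|\rho|$. Consequently

$$V_N(x_0,u)+2\operatorname{dist}(x_N,\mathbb X_f)\ge\epsilon^2+h^2\sum_i\big[(i+1)(a_i^++a_i^-)-D\varsigma(a_i^+-a_i^-)\big]. \tag{20}$$

It remains to hide $\varsigma$. The matrix $\Gamma$ couples only neighbors in the path

$$e_0,\ e'_1,\ e_1,\ \dots,\ e'_D,\ e_D .$$

Call the distance to the nearer end of this path the depth of a vector. A state measurement reveals one product with $B$, so count it as a third batch in each sample.

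Fix the two vectors of depth zero in advance. After batch $t$ has been submitted, choose the vectors of depth $t$ orthogonal to the earlier members of their family and to the corresponding components of all vectors submitted so far. The dimension $\nu$ leaves room for this choice. Batch $t$ is then orthogonal to all vectors of depth at least $t$, and its answers involve only vectors that have already been chosen.

The sign $\varsigma$ couples vectors of depths $D-1$ and $D$. It therefore does not affect the first $D-1$ batches, and the first $D/4$ inputs are the same for both signs.

Choose $\varsigma$ such that $\varsigma\sum_{i<D/4}(a_i^+-a_i^-)\le0$. In (20), the terms with $i<D/4$ then have a nonnegative sum. Each term with $D/4\le i<D$ is at least $i+1-D$, and the later terms are nonnegative. Subtracting (19) leaves

$$\mathcal L+2\operatorname{dist}(x_N,\mathbb X_f)\ge h^2\sum_{i<D/4}(D-1-i)\ge\tfrac3{16}h^{2/3}. \qquad\square$$

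## 7. Conclusion

This paper quantifies the cost of limiting linear MPC to one projected gradient step per sample. For smooth convex problems with bounded data and a feasibility margin, averaging the leading entries of unfinished plans makes the computation time enter the loss quadratically. With an accelerated start, the nominal loss is $O(h)$ regardless of conditioning, which is the worst-case order already caused by one sample of latency. The unmodified real-time PGM on stable input-constrained plants has worst-case order $h^{2/3}$. The same order is the dimension-independent limit for deterministic matrix-free controllers under a terminal constraint.

The results concern the order in $h$, and they count gradients and projections rather than arithmetic operations. The constants have not been optimized and the algorithm has not been tested on hardware. The optimal rate under persistent disturbances remains open.
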